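# OPTIMAL SCHEDULES AND OPTIMAL TRANSPORTATION IN OPEN PIT MINING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ekeland and Queyranne proved that the optimum pit problem, for a closed preorder on a compact subset of $\mathbb R^3$, has a transportation problem as a strong dual. We extend their theorem to extraction over time under capacity constraints. With finitely many periods and $N$ linear capacity constraints, some schedule earns the transportation value to within $400\rho\sqrt N\|w\|_{L^2}$, where $\rho$ is the horizontal reach of the precedence cones and $w$ is the ore value per unit area. The transportation value is earned exactly, for all $N$ and all integrable data, if and only if the mine splits into arbitrarily small independent parts. In continuous time we consider one rate constraint with data bounded above and away from zero, upward cones, and bounded profits that are Lipschitz in time. The duality gap is then $O(\rho^{2/3})$, and $O(\rho)$ for discounted profits. Examples with circular cones show that the three orders $\rho\sqrt N$, $\rho^{2/3}$ and $\rho$ cannot be improved.

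**Mathematics Subject Classification.** 49Q22, 90B35, 90C26, 90C46, 90C48.

**Keywords and phrases.** Optimal transportation, open pit mine scheduling, duality gap, Lyapunov convexity theorem.

## 1. INTRODUCTION

A mine is dug over many years. Only so much rock can be moved or milled in a year, and money earned late is worth less than money earned early. A planner must therefore choose an extraction date for every point of the pit, in such a way that the walls stand at all times. How much can such a schedule earn, and how can one certify that a given schedule is nearly the best?

When everything is extracted at once, Ekeland and Queyranne ([8], Thm. 7.3) answered these questions by allocating the profits of the ore to the waste above it. They showed that an optimum pit exists, that its value is the least amount of profit left unallocated, and that complementary slackness characterizes it. They left open the extension to planning over time.

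In this paper we carry out such an extension. Profits are allocated in space and time, and capacity is charged at a shadow price. The resulting transportation problem is an exact dual for *lotteries* over schedules, which respect the capacities only on average. A mine cannot be operated by lottery, so the main task is to return to a single schedule that respects them exactly.

The idea is to play different outcomes of the lottery in different parts of the claim. This has a cost, because adjacent parts have to be separated by sloping walls. We show that $N$ constraints can be met with a system of walls whose cost grows only like $\sqrt N$. For finitely many periods and any closed preorder, this gives

$$0\le \text{transportation value}-\text{best profit}\le 400\,\rho\,\sqrt N\,\|w\|_{L^2}.$$

Here $\rho$ is the largest horizontal distance between a point and one that must be removed to reach it, and $w(y)$ is the gross value of the ore under the surface point $y$. With one period and $N=0$ we recover the theorem of [8]. We also determine the preorders for which the transportation value is always attained.

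In continuous time, we treat one rate constraint and upward cones, with the boundedness and Lipschitz assumptions of Section 3. The gap is then of order at most $\rho^{2/3}$, and at most $\rho$ for discounted profits. All three orders are attained by examples.

The model and the transportation problem are set up in Sections 3 and 4, and lotteries are treated in Section 5. Section 6 shows when a gap occurs and how large it can be. The walls are built in Section 7. The schedules are constructed in Section 8, and Theorem 8.4 collects the results.

## 2. RELATED WORK

The description of pits by a preorder is due to Matheron [14], who also studied the nested pits obtained by varying a price. Time-expanded networks for block models go back to Johnson [11]. Bienstock and Zuckerberg [5] solve their linear relaxations with side constraints. Chicoisne *et al.* [6] solve the relaxation with one capacity per period by means of nested pits.

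In continuous space, Alvarez *et al.* [1] introduced capacitated and dynamic problems for Lipschitz depth profiles and proved existence results. Griewank and Strogies [10] obtained duality for stationary problems under an additional convex-likeness condition. Without capacities, duality for a closed order on a Polish space follows from Strassen's theorem [17]; see Kamihigashi and Stachurski [12]. Sections 4 and 5 combine that theorem with the ideas of [8, 11] and with Lagrangian relaxation. Our contribution is the analysis of the gap in Sections 6 to 8. We know of no earlier sharp estimate of it.

Several tools in that analysis are borrowed. The elimination of randomization by Lyapunov's theorem is due to Dvoretzky, Wald and Wolfowitz [7]. Aubin and Ekeland [2] bounded the duality gaps of separable problems by the Shapley–Folkman lemma; see also Udell and Boyd [18]. A mine is not separable, but it becomes so if one gives up the walls of a grid. With unit data and mesh $\ell$, this approach loses about $\rho/\ell+N\ell^2$, which is at best of order $(\rho\sqrt N)^{2/3}$.

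To reach $\rho\sqrt N$, we alternate rounding, in the manner of Beck and Fiala [4], with subdivision of only those cells that remain fractional. The subdivision adapts the length–area method used to sweep out surfaces by Balacheff and Sabourau [3] and Liokumovich [13]. It is a continuous relative of recursive planar separators [9]. Our lower bounds use the Modica–Mortola device from the theory of phase transitions [15].

## 3. THE MODEL

Let $E\subset\mathbb R^3$ be compact, with positive volume. We write $x=(y,z)$, where $y\in\mathbb R^2$ and $z$ is the depth. The *claim* $A$ is the projection of $E$ on $\mathbb R^2$. We write $f[F]:=\int_F f\,dx$.

As in [8], $\Gamma(x)\subset E$ is the set that must be removed to extract $x$. Throughout, $\Gamma$ has a closed graph, $x\in\Gamma(x)$, and $\Gamma(x')\subset\Gamma(x)$ whenever $x'\in\Gamma(x)$. A *pit* is a Borel set $F$ with $\Gamma(F)=F$. Allowing Lebesgue measurable pits would change nothing, since the image under $\Gamma$ of a $\sigma$-compact subset of full measure of such a pit is a Borel pit. Countable unions and intersections of pits are pits. The *reach* of $\Gamma$ is

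$$\rho:=\max\{|y'-y|_\infty:\ (y,z)\in E,\ (y',z')\in\Gamma(y,z)\}.$$

We call $\Gamma$ *upward* if $z'\le z$ for all such pairs. Let $\mathbb T$ be the set of dates.

**Definition 3.1.** A *schedule* is a Borel map $\tau:E\to\mathbb T\cup\{\infty\}$ such that $\tau(x')\le\tau(x)$ whenever $x'\in\Gamma(x)$.

Points with $\tau(x)=\infty$ stay in the ground. For a function $H$ on $E\times\mathbb T$, we put $H(x,\infty):=0$ and

$$\langle H,\tau\rangle:=\int_E H(x,\tau(x))\,dx.$$

Let $G(x,t)$ be the net profit per unit volume from extracting $x$ at date $t$. All data are Borel, and we consider two models.

*The period model.* Here $\mathbb T=\{1,\dots,T\}$. We are given $N\ge0$ consumption functions $a_i(x,t)\ge0$ and capacities $b_i>0$. The functions $G$ and $a_i$ are integrable in $x$. A schedule is *feasible* if $\langle a_i,\tau\rangle\le b_i$ for $i=1,\dots,N$. For instance, $k$ resources limited in each period give $N=kT$.

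*The rate model.* Here $\mathbb T=[0,T]$. We are given an effort density $a(x)$ and a capacity rate $c(t)$, both bounded above and away from zero. The profit $G$ is bounded and satisfies

$$|G(x,t)-G(x,s)|\le L\,a(x)\,|t-s|.$$

A schedule is *feasible* if $a[\{\tau\in J\}]\le\int_Jc\,dt$ for every Borel set $J\subset[0,T]$. We say that profits are *discounted* if $G(x,t)=\gamma(t)g(x)$, where $\gamma\ge0$ is Lipschitz and nonincreasing and $\gamma(0)=1$.

In both models the problem is

$$\sup\ \langle G,\tau\rangle\quad\text{s.t. }\tau\text{ is a feasible schedule.}\tag{P}$$

Our estimates involve the gross ore value per unit area,

$$w(y):=\int_{\{z:\,(y,z)\in E\}}\ \max_{t\in\mathbb T}\,\max\{G(y,z,t),0\}\,dz,\qquad \|w\|:=\|w\|_{L^2(\mathbb R^2)}.$$

A *lottery* is a jointly Borel family of schedules $(\tau_\theta)_{0<\theta<1}$. Its profit and consumptions are averages over $\theta$. It is feasible if the average consumptions satisfy the constraints. The relaxed problem is

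$$\sup\int_0^1\langle G,\tau_\theta\rangle\,d\theta\quad\text{s.t. }(\tau_\theta)\text{ is a feasible lottery.}\tag{M}$$

**Definition 3.2.** Let $\mathcal I$ be the $\sigma$-algebra of Borel sets $S\subset E$ such that $S$ and $E\setminus S$ each coincide with a pit up to a null set. We call $\Gamma$ *divisible* if Lebesgue measure has no atom on $\mathcal I$.

Thus a divisible mine splits into arbitrarily small parts that can be worked independently. This is the case if $\rho=0$.

## 4. AN OPTIMAL TRANSPORTATION PROBLEM IN SPACE AND TIME

Order $Z:=E\times\mathbb T$ by

$$(x',t')\succsim(x,t)\iff x'\in\Gamma(x)\text{ and }t'\ge t.$$

The graph $\mathcal R:=\{(e,e'):e'\succsim e\}$ is closed. A set $F\subset Z$ is *stable* if $e\in F$ and $e'\succsim e$ imply $e'\in F$. Every schedule defines a stable set $F_\tau:=\{(x,t):\tau(x)\le t\}$.

In the period model, let $\xi$ be counting measure on $\mathbb T$. For $H$ integrable in $x$, set $DH(x,t):=H(x,t)-H(x,t+1)$, with $H(x,T+1):=0$. In the rate model, let $\xi:=dt+\delta_T$. For $H$ bounded and uniformly Lipschitz in $t$, set $DH:=-\partial_tH$ for $t<T$ and $DH(x,T):=H(x,T)$. With $\zeta:=dx\otimes\xi$, we have in both cases

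$$\langle H,\tau\rangle=\int_{F_\tau}DH\,d\zeta.\tag{4.1}$$

A *price* is a vector $\lambda\in\mathbb R^N_+$ in the period model, and a Lipschitz function $\lambda:[0,T]\to\mathbb R_+$ in the rate model. We set, respectively,

$$G_\lambda:=G-\sum_i\lambda_ia_i,\quad b(\lambda):=\sum_i\lambda_ib_i,\qquad\text{or}\qquad G_\lambda:=G-\lambda(t)a(x),\quad b(\lambda):=\int_0^T\lambda c\,dt.$$

A schedule is feasible if and only if $\langle G-G_\lambda,\tau\rangle\le b(\lambda)$ for all prices. The same holds on average for lotteries.

Let $\mu_\lambda$ and $\nu_\lambda$ be the positive and negative parts of the measure $\sigma_\lambda:=DG_\lambda\,\zeta$. An *allocation* for $\lambda$ is a positive measure $\pi$ on $Z\times Z$, concentrated on $\mathcal R$, whose marginals satisfy $\pi_1\le\mu_\lambda$ and $\pi_2\le\nu_\lambda$. Consider

$$\inf\ K(\lambda,\pi):=b(\lambda)+\mu_\lambda(Z)-\pi(Z\times Z)\quad\text{s.t. }\lambda\text{ is a price, }\pi\text{ an allocation for }\lambda.\tag{K}$$

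The criterion is the rent of the capacities plus the unallocated profit. To put it in Kantorovich form, send $\mu_\lambda-\pi_1$ to a sink at unit cost, and supply $\nu_\lambda-\pi_2$ from a free source. For one period and $N=0$, this is problem (K) of [8].

**Lemma 4.1.** *For every schedule $\tau$, price $\lambda$ and allocation $\pi$, we have, with $F=F_\tau$,*

$$\begin{aligned}K(\lambda,\pi)-\langle G,\tau\rangle={}&\big(b(\lambda)-\langle G-G_\lambda,\tau\rangle\big)+(\mu_\lambda-\pi_1)(Z\setminus F)\\&+(\nu_\lambda-\pi_2)(F)+\pi\big((Z\setminus F)\times F\big).\end{aligned}\tag{4.2}$$

*The last three terms are nonnegative, and so is the first if $\tau$ is feasible.*

*Proof.* Since $F$ is stable, $\pi(F\times(Z\setminus F))=0$. Hence

$$\pi(Z\times Z)=\pi_1(Z\setminus F)+\pi_2(F)-\pi((Z\setminus F)\times F).$$

Substitute this and $\langle G_\lambda,\tau\rangle=\mu_\lambda(F)-\nu_\lambda(F)$ into the left-hand side of (4.2). □

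The vanishing of the four terms in (4.2) is our *complementary slackness* condition. Unused capacity is free, profits outside $F$ are fully allocated, costs inside $F$ are fully paid, and no payment enters $F$ from outside.

## 5. SOLVING THE RELAXED PROBLEM

Let $\mathcal U$ be the set of Borel functions $u:Z\to[0,1]$ that are nondecreasing for $\succsim$.

**Lemma 5.1.** *The set $\mathcal U$ is convex and weak-\* compact in $L^\infty(\zeta)$. For each lottery there is $u\in\mathcal U$, and for each $u\in\mathcal U$ there is a lottery, such that for all $H$ as in (4.1),*

$$\int_0^1\langle H,\tau_\theta\rangle\,d\theta=\int_Zu\,DH\,d\zeta.$$

*Proof.* Convexity is clear. If $u_n\in\mathcal U$ converges in $L^2(\zeta)$, a subsequence converges almost everywhere, and its pointwise upper limit lies in $\mathcal U$. So $\mathcal U$ is closed in $L^2$, hence weakly compact there. Being uniformly bounded, it is weak-\* compact in $L^\infty$.

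Given a lottery, take $u(x,t):=|\{\theta:\tau_\theta(x)\le t\}|$. Given $u$, take $\tau_\theta(x):=\inf\{t:u(x,t)>\theta\}$, with $\inf\emptyset=\infty$. This is jointly Borel, because the infimum can be restricted to rational dates and $T$. Moreover $F_{\tau_\theta}=\{u>\theta\}$ up to a $\zeta$-null set. In both cases, apply (4.1) and Fubini's theorem. □

It follows that

$$V(\lambda):=\max_{u\in\mathcal U}\int u\,d\sigma_\lambda=\max_\tau\,\langle G_\lambda,\tau\rangle\ge0,\tag{5.1}$$

where the last maximum is over all schedules. Indeed, for a maximizing $u$, almost every $\tau_\theta$ must be a maximizer.

**Lemma 5.2.** *For every price, $\min_\pi K(\lambda,\pi)=b(\lambda)+V(\lambda)$.*

*Proof.* The inequality $\ge$ follows from (4.2). For the converse we use Strassen's theorem ([17], Thm. 11) in the following form. Let $\mu',\nu'$ be finite positive measures of equal mass on compact metric spaces, and let $\mathcal R'$ be a closed relation. If $\mu'(S)\le\nu'(\mathcal R'(S))$ for all closed $S$, then some coupling of $\mu'$ and $\nu'$ is concentrated on $\mathcal R'$.

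Drop $\lambda$ from the notation, and note that $V\ge\sigma(Z)$. Adjoin an isolated point $\alpha$ to the first copy of $Z$ and an isolated point $\omega$ to the second. Put

$$\mu':=\mu+(V-\sigma(Z))\delta_\alpha,\qquad\nu':=\nu+V\delta_\omega.$$

Let $\mathcal R'$ consist of $\mathcal R$ and all pairs involving $\alpha$ or $\omega$. The condition is trivial if $S$ is empty or contains $\alpha$. Otherwise $F:=\mathcal R(S)$ is closed and stable, so

$$\mu'(S)\le\mu(F)\le\nu(F)+V=\nu'(\mathcal R'(S)).$$

The resulting coupling sends mass $V$ to $\omega$. Its restriction to $Z\times Z$ is therefore an allocation of mass at least $\mu(Z)-V$. □

**Proposition 5.3.** *Problems (K) and (M) have solutions, and $\min(K)=\max(M)$. In the rate model, the optimal price can be taken $L$-Lipschitz.*

*Proof.* The function $(u,\lambda)\mapsto b(\lambda)+\int u\,d\sigma_\lambda$ is affine and continuous in each variable, with the uniform norm on prices. Its infimum over $\lambda$ is the profit of the lottery associated with $u$ if that lottery is feasible, and $-\infty$ otherwise. Since $\mathcal U$ is compact, the minimax theorem [16] shows that (M) has a solution and that

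$$\max(M)=\inf_\lambda\,\big(b(\lambda)+V(\lambda)\big).$$

By Lemma 5.2, it remains to attain this infimum. The function $b+V$ is continuous and is at least $b$. This settles the period model, since all $b_i>0$.

In the rate model, put $\tilde\lambda(t):=\min_s(\lambda(s)+L|t-s|)$, and let $s(t)$ be the smallest minimizer. The map $s(\cdot)$ is nondecreasing. Indeed, suppose that $t<t'$ and $s':=s(t')<s:=s(t)$. Adding the two optimality inequalities, of which the one at $t$ is strict, gives

$$L(|t-s'|+|t'-s|)>L(|t-s|+|t'-s'|),$$

which is impossible. So, with $s(\infty):=\infty$, the map $s\circ\tau$ is a schedule whenever $\tau$ is.

The Lipschitz bound on $G$ gives $G_{\tilde\lambda}(x,t)\le G_\lambda(x,s(t))$, whence $V(\tilde\lambda)\le V(\lambda)$. Also $0\le\tilde\lambda\le\lambda$. We may thus take a minimizing sequence of $L$-Lipschitz prices. It is bounded, because $b(\lambda)$ is bounded along it, and the Arzelà–Ascoli theorem concludes the proof. □

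We write $\Delta:=\min(K)-\sup(P)\ge0$ for the *duality gap*.

In the period model, the mean of the bounded vector $(\langle G,\tau_\theta\rangle,\langle a_1,\tau_\theta\rangle,\dots,\langle a_N,\tau_\theta\rangle)$ lies in the convex hull of its values. Hence (M) has a *finite* optimal lottery, which uses schedules $\tau_1,\dots,\tau_l$ with probabilities $p_1,\dots,p_l$.

## 6. THE DUALITY GAP

**Proposition 6.1.** *In the period model, some feasible schedule earns $\min(K)$ if $N=0$ or if $\Gamma$ is divisible. If $\Gamma$ is not divisible, there are data with $T=N=1$ for which no feasible schedule does so.*

*Proof.* The case $N=0$ is (5.1) together with Lemma 5.2.

Let $\Gamma$ be divisible, and take a finite optimal lottery. The measures $S\mapsto\int_SH(x,\tau_j(x))\,dx$, for $H\in\{G,a_1,\dots,a_N\}$ and $j\le l$, are atomless on $\mathcal I$. By Lyapunov's theorem [7], there is a partition $S_1,\dots,S_l\in\mathcal I$ of $E$ such that each of these measures gives $S_j$ the fraction $p_j$ of its total mass. Choose pits $F_j$ equal to $S_j$ almost everywhere. Then

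$$\tau(x):=\min\{\tau_j(x):x\in F_j\}$$

is a schedule with the same profit and consumptions as the lottery.

For the converse, let $\mathcal C\subset L^2(E)$ be the closed convex cone generated by the constant $-1$ and the indicators of pits. Let $(h_n)_{n\ge1}$ be dense in the unit ball of the polar cone $\mathcal C^\circ$, and put $h:=\sum2^{-n}h_n$. Then $h[F]\le0$ for every pit $F$. We claim that equality holds exactly when $F\in\mathcal I$.

If $F\in\mathcal I$, then $\pm1_F\in\mathcal C$, so $h[F]=0$. Conversely, if $h[F]=0$, then $1_F$ is orthogonal to $\mathcal C^\circ$, so $-1_F\in\mathcal C^{\circ\circ}=\mathcal C$. Thus $-1_F$ is an almost everywhere limit of Borel functions $u_n$ satisfying $u_n(x')\ge u_n(x)$ for $x'\in\Gamma(x)$. The pit $\{\limsup u_n>-1/2\}$ equals $E\setminus F$ almost everywhere, which proves the claim.

Now let the pit $E_0$ be an atom of $\mathcal I$. Take $G:=(1+h)1_{E_0}$, $a_1:=1_{E_0}$ and $b_1:=|E_0|/2$. Digging $E_0$ with probability $1/2$ earns $b_1$, so $\min(K)\ge b_1$. A feasible pit $F$ earns

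$$|F\cap E_0|+h[F\cap E_0]\le b_1.$$

Equality would make $F\cap E_0$ an element of $\mathcal I$ of measure $|E_0|/2$, which is impossible. □

For the rest of this section, $E=[0,1]^3$, $0<\rho\le1$, and

$$\Gamma(y,z)=\{(y',z')\in E:\ |y'-y|\le\rho(z-z')\},\tag{6.1}$$

with the Euclidean norm. These cones are upward and have reach $\rho$. Up to a null set, a pit is of the form $\{z<\varphi(y)\}$, where $\varphi:[0,1]^2\to[0,1]$ is $1/\rho$-Lipschitz.

Take the profit density $g_0:=2z-1$. A column dug to depth $\varphi$ then earns $-\varphi(1-\varphi)$, so a full column breaks even and a wall loses money.

**Lemma 6.2.** *Let $Q\subset[0,1]^2$ be an axis-parallel square of side $\ell\ge\rho$, and let $\bar\varphi$ be the mean of $\varphi$ on $Q$. Then*

$$\int_Q\varphi(1-\varphi)\,dy\ge\frac{\rho}{4\ell}\,\ell^2\,\bar\varphi(1-\bar\varphi).$$

*Proof.* Let $Y,Y'$ be independent and uniform on $Q$, and put $\beta_0:=\mathbb E[\varphi(1-\varphi)(Y)]$. The function $\psi(s):=s^2/2-s^3/3$ satisfies $|\psi(s)-\psi(s')|\ge(s-s')^2/6$ on $[0,1]$. For $f:=\psi\circ\varphi$ we have $|\partial_if|\le\varphi(1-\varphi)/\rho$. Changing one coordinate at a time, we get

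$$\operatorname{Var}\varphi(Y)\le3\,\mathbb E|f(Y)-f(Y')|\le\frac{3\ell}2\,\mathbb E\big(|\partial_1f|+|\partial_2f|\big)(Y)\le\frac{3\ell}\rho\,\beta_0.$$

Therefore $\bar\varphi(1-\bar\varphi)=\beta_0+\operatorname{Var}\varphi(Y)\le4\ell\beta_0/\rho$. □

**Proposition 6.3.** *For the cones (6.1), there are continuous data with $\|w\|\le1$ such that:*

1. *$\Delta\ge2^{-13}\rho\sqrt N$ in the period model, for any $N\ge1$ with $\rho\sqrt N\le1/6$;*
2. *$\Delta\ge2^{-13}\rho^{2/3}$ in the rate model with $T=1$, $a=1$, $L=1$, for any $\rho\le1/27$;*
3. *$\Delta\ge\rho/32$ in the rate model with $T=1$, $a=1$ and profits discounted by $\gamma(t)=e^{-t}$.*

*Proof.* For (3), take $g:=g_0+\rho/8$ and $c:=1/2$. By Lemma 6.2 with $\ell=1$, every pit $F$ of volume at most $1/2$ has $g[F]\le0$. Since $D\gamma\ge0$, formula (4.1) gives $\sup(P)=0$. Consider the lottery which, with probability $1/2$, extracts all of $E$ at a uniformly distributed date, and otherwise does nothing. It is feasible and earns $(1-e^{-1})\rho/16\ge\rho/32$.

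For (1) and (2), fix an integer $n\ge1$ with $\rho n\le1/6$, and set

$$\ell:=1/n,\qquad\beta:=\rho n/8,\qquad q:=1/32.$$

Divide $[0,1]^2$ into $n^2$ closed squares $Q_i$ of side $\ell$, and divide $[0,1]$ into $n^2$ intervals $J_i$ of length $\ell^2$, numbered in order. Let $Q_i'$ be the open square concentric with $Q_i$ of side $\ell-2\rho\ge2\ell/3$. Choose continuous functions $\eta_i(y)$ and $\chi_i(t)$ with values in $[0,1]$, as follows. The function $\eta_i$ is $1$ on $Q_i'$ and $0$ outside $Q_i$. The function $\chi_i$ is $4n^2$-Lipschitz, is $1$ on the middle half of $J_i$, and is $0$ outside $J_i$. In the rate model, take $c:=q$ and

$$G(x,t):=g_0(z)+\beta\sum_i\eta_i(y)\chi_i(t).$$

Let $\tau$ be feasible, and let $\bar\varphi_i$ be the mean depth of the pit $\{\tau<\infty\}$ over $Q_i$. By Lemma 6.2, the profit under $Q_i$ is at most

$$\ell^2\big(\beta\min\{\bar\varphi_i,q\}-2\beta\,\bar\varphi_i(1-\bar\varphi_i)\big).$$

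This is nonpositive if $\bar\varphi_i\le1/2$. The total volume is at most $q$, so at most $2qn^2$ squares have $\bar\varphi_i>1/2$. Hence $\sup(P)\le2\beta q^2=\beta/512$.

Next put $\iota(x):=\max\{i:\Gamma(x)\text{ meets }Q_i\times[0,1]\}$. This function is Borel, satisfies $\iota(x')\le\iota(x)$ for $x'\in\Gamma(x)$, and equals $i$ under $Q_i'$. Also

$$|\{\iota=i\}|\le(\ell+2\rho)^2\le16\ell^2/9.$$

With probability $p:=9q/32$, draw $s$ uniformly in $[1/4,3/4]$ and use the schedule $\ell^2(\iota-1+s)$. Otherwise do nothing. The average extraction rate is at most $32p/9=q$. Since $g_0[E]=0$, the average profit is at least $4p\beta/9=\beta/256$. Thus

$$\Delta\ge\beta/512=2^{-12}\rho n.\tag{6.2}$$

The Lipschitz constant of $G$ in $t$ is $\rho n^3/2$, so the choice $n:=\lfloor\rho^{-1/3}\rfloor$ proves (2).

For (1), take $n:=\lfloor\sqrt N\rfloor$ and $n^2$ periods. In period $i$, use the profit $g_0+\beta\eta_i$ and the volume capacity $q\ell^2$. Add $N-n^2$ vacuous constraints. The bound on $\sup(P)$ is unchanged, and the lottery that uses $\iota$ with probability $p$ gives (6.2) again. In all three examples, $w\le1$. □

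## 7. CUTTING THE CLAIM

We return to a general $E$ and $\Gamma$, and assume that $0<\|w\|<\infty$. For $U\subset\mathbb R^2$ open, put

$$m(U):=\int_Uw^2\,dy,\qquad I(U):=\{x\in E:\Gamma(x)\subset U\times\mathbb R\}.$$

We call $m(U)$ the *mass* of $U$. The set $I(U)$ is the largest pit under $U$. It is relatively open, because $\Gamma$ has a compact graph.

**Lemma 7.1.** *Every open set $U$ with $m(U)>0$ contains disjoint open sets $U',U''$, covering it up to a null set, and a Borel set $W(U)$, such that:*

1. *$m(U')$ and $m(U'')$ lie between $m(U)/5$ and $4m(U)/5$;*
2. *$I(U)\setminus(I(U')\cup I(U''))\subset W(U)\times\mathbb R$;*
3. *$\int_{W(U)}w\,dy\le10\rho\sqrt{m(U)}$.*

*Proof.* Let $Q(y_0,r)$ be the closed ball for the norm $|\cdot|_\infty$. The function $r\mapsto\max_{y_0}m(U\cap Q(y_0,r))$ is continuous and runs from $0$ to $m(U)$. Choose $r>0$ at which it equals $m(U)/5$, and a maximizing $y_0$.

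The square $Q(y_0,2r)$ is a union of four balls of radius $r$. So (1) holds for every $s\in[r,2r]$ with

$$U':=U\cap\operatorname{int}Q(y_0,s),\qquad U'':=U\setminus Q(y_0,s).$$

By the definition of $\rho$, property (2) holds with

$$W_s:=\{y\in U:\ \big|\,|y-y_0|_\infty-s\,\big|\le\rho\}.$$

Averaging over $s$ and using the Cauchy–Schwarz inequality,

$$\frac1r\int_r^{2r}\!\!\int_{W_s}w\,dy\,ds\le\min\Big\{1,\frac{2\rho}r\Big\}\int_{U\cap Q(y_0,2r+\rho)}w\,dy\le\min\Big\{1,\frac{2\rho}r\Big\}(4r+2\rho)\sqrt{m(U)}.$$

The right-hand side is at most $10\rho\sqrt{m(U)}$, so some $s$ satisfies (3). □

Starting from $\mathbb R^2$ and applying the lemma repeatedly, we obtain an infinite binary tree of open sets, which we call *cells*. The set $W(U)$ is the *wall* between the two children of $U$.

**Lemma 7.2.** *For any cell $U$ and any $\eta>0$, the subtree rooted at $U$ has at most $5m(U)/\eta$ cells of mass greater than $\eta$.*

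*Proof.* If there are $n\ge1$ such cells, they form a finite binary subtree with $n+1$ children lying outside it. These children are disjoint, and each has mass greater than $\eta/5$. □

## 8. SOLVING THE ORIGINAL PROBLEM

If $\|w\|=0$, no lottery earns a positive profit and $\tau\equiv\infty$ is optimal. In the proofs below we may therefore use the tree of Section 7.

**Proposition 8.1.** *In the period model, if $w\in L^2$, there is a feasible schedule $\tau$ with*

$$\langle G,\tau\rangle\ge\min(K)-400\,\rho\sqrt N\,\|w\|.$$

*Proof.* Take a finite optimal lottery $(\tau_j,p_j)_{j\le l}$. Put $a_0:=G$ and

$$v_i(U,j):=\int_{E\cap(U\times\mathbb R)}a_i(x,\tau_j(x))\,dx,\qquad 0\le i\le N.$$

We maintain a finite family of disjoint cells covering the plane up to a null set. Each cell carries a probability vector $(p_{U,j})_j$, and

$$\sum_{U,j}p_{U,j}v_0(U,j)\ge\min(K),\qquad\sum_{U,j}p_{U,j}v_i(U,j)\le b_i\quad(1\le i\le N).\tag{8.1}$$

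Some cells will be *frozen*, and never changed again. Initially there is one unfrozen cell, $\mathbb R^2$, carrying $(p_j)$.

*Rounding and cutting.* At step $n=1,2,\dots$, maximize the first sum in (8.1) over the probability vectors of the unfrozen cells, keeping the other $N$ sums fixed. With $k$ unfrozen cells, this is a linear program with $k+N$ equations. It has an optimal vertex with at most $k+N$ positive coordinates. At this vertex, all but at most $N$ of these cells carry a unit vector. Freeze every cell that does, and write $j(U)$ for its index.

Call the remaining cells *active*. If there are none, stop. Otherwise, choose an active cell $U_n$ of largest mass $M_n$, and replace it by its two children, which inherit its vector. This preserves (8.1). If the procedure stops, put $M_n:=0$ from then on.

*The cost of the walls.* The sequence $(M_n)$ is nonincreasing and the cells $U_n$ are distinct. So Lemma 7.2, applied to the root, gives $M_n\le5\|w\|^2/n$.

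Every cell split at step $n$ or later lies in the subtree of a cell that is active at step $n$. There are at most $N$ such subtrees, and their roots have mass at most $M_n$. By Lemma 7.2, they contain at most $20N$ cells of mass greater than $M_n/4$. Hence $M_{n+20N}\le M_n/4$, and

$$\sum_n\int_{W(U_n)}w\,dy\le10\rho\sum_{n\ge1}\sqrt{M_n}\le20\rho\sum_{n=1}^{20N}\sqrt{5/n}\;\|w\|\le400\,\rho\sqrt N\,\|w\|.\tag{8.2}$$

For $N=0$ the root is frozen at once, and there are no walls.

*The schedule.* Let $\mathcal F$ be the countable disjoint family of all cells that are eventually frozen. At step $n$, the active cells contribute at most $\sqrt{|A|NM_n}$ to the first sum in (8.1), and this tends to $0$. Their contributions to the other sums are nonnegative. Passing to the limit,

$$\sum_{U\in\mathcal F}v_0(U,j(U))\ge\min(K),\qquad\sum_{U\in\mathcal F}v_i(U,j(U))\le b_i.$$

Define $\tau:=\tau_{j(U)}$ on $I(U)$ for $U\in\mathcal F$, and $\tau:=\infty$ elsewhere. The sets $I(U)$ are disjoint pits, so $\tau$ is a schedule. It is feasible because $a_i\ge0$ for $i\ge1$.

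Finally, let $x=(y,z)\in E$ satisfy $y\in U\in\mathcal F$ and $x\notin I(U)$. Let $U^*$ be the last cell on the path from the root to $U$ such that $x\in I(U^*)$. Then $U^*$ is one of the $U_n$, and $x$ lies in $I(\cdot)$ for neither of its children. By Lemma 7.1(2), $y\in W(U^*)$. So the profit given up at all such points is at most the left-hand side of (8.2). □

To pass to continuous time, we extract given sets from the top down. Put $C(t):=\int_0^tc\,ds$, which is continuous and strictly increasing. For a Borel set $S\subset E$, put

$$h_S(z):=a[\{(y',z')\in S:z'\le z\}].$$

This function is continuous and nondecreasing. Consequently, $x\mapsto h_S(z)$ sends the measure $a\,dx$ on $S$ to Lebesgue measure on $[0,a[S]]$.

**Proposition 8.2.** *In the rate model, let $\Gamma$ be upward, and set $\varepsilon:=400\rho\|w\|$ and $\Lambda:=LT\,a[E]$. Then*

$$\Delta\le\varepsilon+2\,\varepsilon^{2/3}\Lambda^{1/3}.$$

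*Proof.* Partition $[0,T]$ into $N$ consecutive intervals $J_j$ of equal length, with left endpoints $s_j$ and midpoints $t_j$. Consider the period model with profit $G(x,t_j)$ in period $j$ and the $N$ constraints

$$a[\{\tau=j\}]\le\int_{J_j}c\,dt.$$

Its ore value per unit area is at most $w$. Replacing each date by the index of its interval turns an optimal lottery of the rate model into a feasible lottery of this period model. The loss is at most $\Lambda/(2N)$. Proposition 8.1 then gives a feasible period schedule $\hat\tau$, at a further loss of at most $\varepsilon\sqrt N$.

On $S_j:=\{\hat\tau=j\}$, set

$$\tau(x):=C^{-1}\big(C(s_j)+h_{S_j}(z)\big)\in\overline{J_j},$$

and set $\tau:=\infty$ elsewhere. This is a schedule because $\Gamma$ is upward, and it is feasible by the property of $h_{S_j}$. Its profit differs from that of $\hat\tau$ by at most $\Lambda/(2N)$. Thus

$$\Delta\le\varepsilon\sqrt N+\Lambda/N.$$

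Take $N:=\lceil(\Lambda/\varepsilon)^{2/3}\rceil$. If $\Lambda=0$, take $N=1$ instead, and if $\varepsilon=0$, let $N\to\infty$. □

Discounted profits allow a better bound, because a single moving wall is enough.

**Proposition 8.3.** *In the rate model, if $\Gamma$ is upward and profits are discounted, then $\Delta\le95\,\rho\,\|w\|$.*

*Proof.* Here $w(y)=\int g^+\,dz$. Define

$$\Psi(\kappa):=\max_{F\text{ pit}}\,(g-\kappa a)[F],\qquad\Phi(v):=\inf_{\kappa\ge0}\big(\kappa v+\Psi(\kappa)\big).$$

The maximum exists by (5.1) with one period. The measure $\varrho:=D\gamma\,\xi$ is a probability on $[0,T]$, and by (4.1),

$$\langle G,\tau\rangle=\int g[\{\tau\le t\}]\,d\varrho(t).\tag{8.3}$$

In a feasible lottery, the mean of $a[\{\tau_\theta\le t\}]$ is at most $C(t)$. So the mean of $g[\{\tau_\theta\le t\}]$ is at most $\Phi(C(t))$, and

$$\min(K)\le\int\Phi(C(t))\,d\varrho(t).\tag{8.4}$$

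*Nested pits.* Fix $\eta>0$. Choose $\kappa_0>\dots>\kappa_J=0$, with steps at most $\eta$ and $\kappa_0\ge\sup g/a$. There are pits $\emptyset=B_0\subset\dots\subset B_J$ such that $B_j$ attains $\Psi(\kappa_j)$. Indeed, let $B$ attain $\Psi(\kappa_j)$. Since $B_{j-1}\cap B$ is a pit,

$$(g-\kappa_ja)[B_{j-1}\setminus B]\ge(g-\kappa_{j-1}a)[B_{j-1}\setminus B]\ge0.$$

So we can take $B_j:=B\cup B_{j-1}$.

*The moving wall.* Fix $n$, and number the cells of generation $n$ from left to right in the tree as $Y_1,\dots,Y_{2^n}$. Let $I_k^-$ be the union of the pits $I(U)$ over those cells $U$ of generation at most $n$ that contain only cells $Y_i$ with $i\le k$. Define $I_k^+$ in the same way with $i>k$. The pits $I_k^-$ increase from $I_0^-=\emptyset$ to $I^-_{2^n}=E$, and $I_k^-\cap I_k^+=\emptyset$.

Put $X_k:=E\setminus(I^-_{k-1}\cup I_k^+)$. Given $x\in X_k$, consider the last cell $U$ on the path from the root to $Y_k$ such that $x\in I(U)$. If $U\ne Y_k$, its child $U'$ off the path has $I(U')\subset I^-_{k-1}\cup I^+_k$, so $y\in W(U)$ by Lemma 7.1(2). Cells of generation $i$ have mass at most $(4/5)^i\|w\|^2$. Therefore

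$$g^+[X_k]\le10\rho\|w\|\sum_{i\ge0}(4/5)^{i/2}+\int_{Y_k}w\,dy\le95\rho\|w\|+\sqrt{|A|}\,(4/5)^{n/2}\|w\|=:e_n.$$

The pits $B_{j-1}\cup(B_j\cap I_k^-)$, ordered lexicographically in $(j,k)$, form a chain from $\emptyset$ to $B_J$. Let $F$ lie between the members with indices $(j,k-1)$ and $(j,k)$. Then $B_j\setminus F$ is the disjoint union of $S:=(B_j\setminus B_{j-1})\cap I_k^+$ and a subset of $X_k$. Since $B_{j-1}\cup S$ is a pit, $(g-\kappa_{j-1}a)[S]\le0$. It follows that

$$(g-\kappa_ja)[B_j\setminus F]\le\eta\,a[E]+e_n,$$

and so

$$g[F]\ge\kappa_ja[F]+\Psi(\kappa_j)-\eta\,a[E]-e_n\ge\Phi(a[F])-\eta\,a[E]-e_n.\tag{8.5}$$

*The schedule.* Write the chain as $P_0\subset P_1\subset\cdots$. On $P_i\setminus P_{i-1}$, put

$$v(x):=a[P_{i-1}]+h_{P_i\setminus P_{i-1}}(z).$$

Set $\tau:=C^{-1}(v)$ at the points of $B_J$ where $v\le C(T)$, and $\tau:=\infty$ elsewhere. As before, this is a feasible schedule.

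If $C(t)<a[B_J]$, the pit $F=\{\tau\le t\}$ lies between two consecutive members of the chain and has $a[F]=C(t)$, so (8.5) applies. Otherwise $F=B_J$, and $g[F]=\Psi(0)\ge\Phi(C(t))$. By (8.3) and (8.4), $\Delta\le\eta\,a[E]+e_n$. Let $\eta\to0$ and $n\to\infty$. □

We can now state the full result.

**Theorem 8.4.** *Let $E\subset\mathbb R^3$ be compact with positive volume, and let $\Gamma$ be a preorder on $E$ with closed graph and reach $\rho$. Let the data satisfy the assumptions of the period model or of the rate model in Section 3. Then:*

1. *Problems (K) and (M) have solutions, and $\min(K)=\max(M)\ge\sup(P)$.*
2. *A feasible schedule earns $\min(K)$ if and only if the four terms in (4.2) vanish for some price and allocation.*
3. *In the period model with $N=0$, some schedule earns $\min(K)$. A feasible schedule earning $\min(K)$ exists for all $T$, all $N$ and all data if and only if $\Gamma$ is divisible.*
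4. *In the period model with $w\in L^2$, some feasible schedule earns at least $\min(K)-400\rho\sqrt N\|w\|$.*
5. *In the rate model with $\Gamma$ upward, $\Delta\le\varepsilon+2\varepsilon^{2/3}(LT\,a[E])^{1/3}$, where $\varepsilon=400\rho\|w\|$. If moreover profits are discounted, then $\Delta\le95\rho\|w\|$.*
6. *The order $\rho\sqrt N$ in (4), for $\rho\sqrt N\le1/6$, and the orders $\rho^{2/3}$ and $\rho$ in (5), as $\rho\to0$, are best possible. This is already so for circular cones in the unit cube and continuous data.*

*Proof.* Statement (1) is Proposition 5.3. Statement (2) follows from Lemma 4.1 and the existence of a solution to (K). Statement (3) is Proposition 6.1, statements (4) and (5) are Propositions 8.1 to 8.3, and (6) is Proposition 6.3. □

For one period and $N=0$, statements (1) to (3) give the existence, strong duality and optimality conditions of Theorem 7.3 in [8], with a profit that need only be integrable. The optimality of the indicator potentials in that theorem then follows from weak duality, the dual constraint being read pointwise.

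**Corollary 8.5.** *Consider the period model with $k$ constraints in each of $T$ periods. Suppose that $E\subset A\times[0,d]$, that $G\le\bar g$ for some $\bar g\ge0$, and that each $\Gamma(x)$ lies in the upward circular cone with vertex $x$ whose walls make the angle $\vartheta$ with the horizontal. Then*

$$\frac{\Delta}{|A|}\le400\,\bar g\,d^2\cot\vartheta\,\sqrt{\frac{kT}{|A|}}.$$

*Proof.* Apply Theorem 8.4(4) with $\rho\le d\cot\vartheta$ and $\|w\|\le\bar g\,d\sqrt{|A|}$. □

Thus the gap per unit area tends to zero as the deposit widens, with the other parameters fixed and however irregular the ore may be.

The constants above have not been optimized, and they are too large for numerical use on a narrow mine. Outside the cases of Theorem 8.4(3), we do not assert that the supremum in (P) is attained. We have also treated only one rate constraint in continuous time. With several, extraction from the top down need not keep the resources in proportion, and the order of the gap remains to be determined.
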